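# Exact Variance Bounds for the Block Bootstrapped Empirical Process on Small Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

For stationary sequences with $\alpha_k\le Kk^{-\nu}$, $\nu>1$, the variance of the empirical process at a set of small probability $p$ is shown to be at least $p(1-Cp^{\nu/(\nu+2)})$, and the exponent is best possible. For $1<\nu<2$ we find the exact order, jointly in small $p$ and the block size $b$, of the largest relative amounts by which the block variance, which the moving blocks bootstrap estimates, can exceed or fall short of the limiting variance. The excess passes through as many as four regimes as $b$ grows.

*Keywords:* Block size; Bootstrap; Covariance inequality; Empirical process; Lower bound; Strong mixing.

## 1. INTRODUCTION

The moving blocks bootstrap (MBB) of Künsch (1989) resamples blocks of $b$ consecutive observations. It therefore reproduces the variance of a block sum, and it works when that variance is close, after normalization, to the variance of the full sum. For its validity for empirical processes of mixing sequences, see Bühlmann (1994), Naik-Nimbalkar and Rajarshi (1994), Peligrad (1998) and Radulović (1998). Kim (1999) treated the severely dependent case $\alpha_k=O(k^{-\nu})$, $1<\nu<2$, with $b=O(n^\mu)$ and $\mu<1/[3(3-\nu)]$. One of his main tools, the bound at his (3.11), says that an interval of probability $p$ has normalized variance $O(p^{1-1/\nu})$. He also pointed out that his admissible blocks shrink as the dependence grows, contrary to what one would expect.

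Upper bounds of this kind follow from covariance inequalities; see Rio (1993) and, for recent use, Dedecker et al. (2026). Less is known from below. The closest result we know is due to Bradley (1981): if the variances of the partial sums tend to infinity, and the largest correlations between block sums separated by at least $2^j$ are summable in $j$, then the limiting variance is positive. Strong mixing does not directly control those correlations.

In this paper we find how small the variance in Kim's bound can be, and how far the block variance can be from the limiting variance in either direction. Each rate in our theorems is matched by an example. The starting point is that *negative* correlation between *nonnegative* variables is controlled by $\sqrt\alpha$ and second moments alone.

## 2. PRELIMINARIES AND RESULTS

For a strictly stationary sequence $\{X_i\}_{i\in\mathbb Z}$, let $\alpha_k$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(X_i,i\le0)$ and $A'\in\sigma(X_i,i\ge k)$. Fix $\nu>1$ and $K>0$. Let $\mathcal M$ be the class of such sequences with uniform marginal on $[0,1]$ and $\alpha_k\le Kk^{-\nu}$ for all $k\ge1$. For a Borel set $B\subset[0,1]$ of measure $p>0$ put

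$$\sigma_m^2=\sigma_m^2(B)=Var\Big(m^{-1/2}\sum_{i=1}^m1_B(X_i)\Big),\qquad \sigma^2=\lim_{m\to\infty}\sigma_m^2 .$$

For $B=(s,t]$ we have $\sigma^2=Var(G_P(t)-G_P(s))$, where $G_P$ is the Gaussian limit of the empirical process. As in Kim (1999), the bootstrap variance is $\hat\sigma_b^2=Var^*(b^{-1/2}\sum_{i\le b}1_B(X_i^*))$, where the blocks are drawn from $X_1,\dots,X_n$ arranged in a circle.

The positive constants $C,c,p_0$ depend only on $\nu$ and $K$. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$.

**Theorem 2.1.** *Let $\nu>1$ and $p\le p_0$. Every sequence in $\mathcal M$ satisfies, for all $1\le m\le n$,*

$$\sigma_n^2\ge p\big(1-Cp^{\nu/(\nu+2)}\big)\ge p/2,\qquad \sigma_m^2\le3\sigma_n^2, \tag{2.1}$$

*and the same holds with $\sigma^2$ in place of $\sigma_n^2$. For each such $B$, some sequence in $\mathcal M$ has $\sigma^2\le p(1-cp^{\nu/(\nu+2)})$.*

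Bounding each covariance below by $-\min(p^2,\alpha_k)$ gives only $\sigma^2\ge p(1-Cp^{1-2/\nu})$. That exponent is too small for every $\nu$, and for $\nu<2$ the bound is empty as $p\to0$. Theorem 2.1 also shows that the zeros of $t\mapsto Var\,G_P(t)$ are more than $p_0$ apart. Thus the usual assumption of a positive limiting variance can fail at only a bounded number of levels.

The bootstrap variance estimates $\sigma_b^2$ up to an edge effect. If $N_i$ is the count of $B$ in the $i$th circular block, then

$$\hat\sigma_b^2=(nb)^{-1}\sum_{i\le n}(N_i-bp)^2-b(P_n(B)-p)^2,$$

where $P_n$ is the empirical measure. Fewer than $b$ blocks wrap around, and by (2.1) each has variance at most $6b\sigma^2$. Hence, for $p\le p_0$,

$$|E\hat\sigma_b^2-\sigma_b^2|\le9(b/n)\sigma^2 .$$

Our main result gives the exact worst-case order of the rest of the bias.

**Theorem 2.2.** *Let $1<\nu<2$. Uniformly in $p\le p_0$ and $b\ge1$,*

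$$\sup_{\mathcal M}\frac{\sigma_b^2}{\sigma^2}-1\;\asymp\;\min\Big\{p^{\frac{\nu}{\nu+2}},\ b^{-\frac\nu2},\ p^{-\frac{2-\nu}{3\nu-2}}\,b^{-1}\Big\}+p^{\frac12}b^{1-\nu}, \tag{2.2}$$

$$\sup_{\mathcal M}\frac{\sigma^2}{\sigma_b^2}-1\;\asymp\;\min\{u,u^{1/\nu}\},\qquad u=b^{1-\nu}/p. \tag{2.3}$$

*If instead $\nu>2$, the left side of (2.2) is $\asymp\min\{p^{\nu/(\nu+2)},\,p^{(\nu-2)/(\nu+2)}b^{-1}\}$.*

For example, when $\nu=3/2$ the order in (2.2) is successively

$$p^{3/7},\qquad b^{-3/4},\qquad p^{-1/5}b^{-1},\qquad (p/b)^{1/2},$$

with changes at $b=p^{-4/7}$, $p^{-4/5}$ and $p^{-7/5}$. The third regime is present exactly when $6/5<\nu<2$. The usual bound $|\sigma_b^2-\sigma^2|\lesssim b^{1-\nu}$ treats both signs alike, whereas for long blocks the worst excess is smaller than the worst shortfall by the factor $p^{3/2}$.

Relation (2.3) is the easier half, and it supports Kim's expectation that severe dependence calls for longer blocks. His nets have cells of size $p=n^{-1/3}$. On these cells $\sigma_b^2/\sigma^2\to1$ uniformly over $\mathcal M$ if and only if $b/n^{1/[3(\nu-1)]}\to\infty$, which excludes every block size in his theorem. The case $b=1$ of (2.3) shows that his order $p^{1-1/\nu}$ is attained.

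The minimum in Theorem 2.1 cannot be approached on all cells of a net at once.

**Theorem 2.3.** *Let $\nu>1$, and let $B_1,\dots,B_M$ partition $[0,1]$ into sets of measure $p=1/M\le p_0$. Then*

$$1-\inf_{\mathcal M}\sum_{i=1}^M\sigma^2(B_i)\asymp p^{\nu/(\nu+1)} .$$

These results concern variances and bias, not the sampling fluctuation of $\hat\sigma_b^2$. Theorem 2.2 does not cover $\nu=2$.

## 3. PROOF OF THEOREMS

Lemmas 3.1 and 3.2 give (2.1). Lemmas 3.3 and 3.4 refine them for (2.2), using the fact that large clusters create positive covariance of their own. Lemma 3.5 supplies the examples for Theorems 2.1 and 2.2. The use of Hoeffding's identity follows Rio (1993), and the doubling of blocks follows Bradley (1981). Throughout, $p$ is small and

$$L=p^{-2/(\nu+2)},\qquad \varepsilon=Lp=L^{-\nu/2}=p^{\nu/(\nu+2)},\qquad L_1=p^{-2/(3\nu-2)} .$$

For square integrable $U,W\ge0$ let $F_1(x)=P(U>x)$, $F_2(y)=P(W>y)$ and $H(x,y)=P(U>x,W>y)-F_1(x)F_2(y)$. Integrals without limits are over $(0,\infty)$. If the mixing coefficient between $U$ and $W$ is at most $a$, then

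$$Cov(U,W)=\iint H,\qquad H^-(x,y)\le\min\{a,F_1(x)F_2(y)\}. \tag{3.1}$$

**Lemma 3.1.** *We have $\iint\min\{a,F_1(x)F_2(y)\}\,dx\,dy\le\sqrt a\,\|U\|_2\|W\|_2$. In particular,*

$$Cov(U,W)\ge-\sqrt a\,\|U\|_2\|W\|_2 .$$

**Proof of Lemma 3.1.** Put $g_1(t)=\int1\{t<F_1(x)\}dx$ and $g_2(t)=\int F_2(y)1\{tF_2(y)<a\}dy$. By Fubini's theorem the double integral equals $\int g_1g_2$, while

$$\int g_1^2=\iint\min\{F_1(x),F_1(x')\}=EU^2,\qquad \int g_2^2=a\iint\min\{F_2(y),F_2(y')\}=aEW^2 .$$

Apply the Cauchy–Schwarz inequality. □

Indicators of two disjoint events give equality, so the constant one cannot be lowered.

For an interval $I$ of integers let $N(I)=\sum_{i\in I}1_B(X_i)$. Fix $n$ and put $v=\max_{m\le n}\sigma_m^2$, so that $v\ge p(1-p)\ge p/2$. In Lemmas 3.2–3.4, $\ell$ runs through $1,2,4,\dots$ and $a=K\ell^{-\nu}$. Call $(I,J)$ an *$\ell$-pair* if both intervals have length at most $\min(2\ell,n)$ and $\min J-\max I\ge\ell$. Let $d(\ell)$ be the supremum over $\ell$-pairs of $\iint H^-$, formed with $U=N(I)$ and $W=N(J)$. Put $D(m)=\sum_{\ell\le m}d(\ell)$.

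**Lemma 3.2.** *Let $\nu>1$. If $m\le n$ and $I\subset(-m,0]$, $J\subset(0,m]$ are intervals, then*

$$Cov(N(I),N(J))\ge-3D(m). \tag{3.2}$$

*Moreover,*

$$d(\ell)\lesssim v\min\big\{\ell^2p,\ \ell^{1-\nu/2}+p^{1/2}\ell^{(3-\nu)/2}\big\},\qquad \sum_\ell d(\ell)/\ell\lesssim v\varepsilon. \tag{3.3}$$

**Proof of Lemma 3.2.** Write a point of $I\times J$ as $(1-i,j)$. Partition these points into the corner $i=j=1$ and, for each $\ell<m$, the rectangles $\{\ell<i\le2\ell,\ j\le2\ell\}$ and $\{i\le\ell,\ \ell<j\le2\ell\}$. When nonempty, the corner is a $1$-pair and the rectangles are $\ell$-pairs. This gives (3.2).

By (3.1), $d(\ell)\le(2\ell p)^2$. Also, for any $\lambda>0$,

$$\iint H^-\le a\lambda^2+\lambda\sum_{i=1,2}\int_\lambda^\infty\min(a,F_i)+\int_\lambda^\infty\!\!\int_\lambda^\infty\min\{a,F_1(x)F_2(y)\}. \tag{3.4}$$

If $\lambda\ge2\ell p$, then $(U-\lambda)_+$ and $(W-\lambda)_+$ have second moments at most $2\ell v$. The last term of (3.4) is then at most $2\sqrt a\,\ell v$ by Lemma 3.1, and the middle term is $\lesssim\lambda\sqrt{a\ell v}$ by Chebyshev's inequality. Taking $\lambda=2\ell p$ and using $p\le2v$ gives the first part of (3.3). For the second part, use the first entry of the minimum when $\ell\le L$ and the other when $\ell>L$. □

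Let $\chi(n)=Cov(N((-n,0]),N((0,n]))$ and $\Delta=D(n)+v$. The next proof reduces one large value to two separated ones, an idea familiar from Hoffmann-Jørgensen (1974).

**Lemma 3.3.** *There is an absolute constant $C_0\ge2$ such that, if $\chi(n)\le0$, then for $m\le n$ and $x\ge C_0mp$,*

$$P\big(N([1,m])>x\big)\lesssim \frac{m\Delta}{x^3}+\frac{(mv)^2}{x^4}.$$

**Proof of Lemma 3.3.** For $x<4$ this follows from Chebyshev's inequality, and for $x>m$ it is trivial. Assume $4\le x\le m$.

Let $I,J\subset[1,m]$ be intervals with $I$ to the left of $J$, and translate them so that $\max I=0$. The rest of $(-n,0]\times(0,n]$ consists of at most five rectangles, so (3.2) gives

$$Cov(N(I),N(J))\le\chi(n)+15D(n)\le15D(n). \tag{3.5}$$

Call the sets $((j-1)\ell,j\ell]\cap[1,m]$ the $\ell$-cells, allowing empty ones. Let $\ell_0\in(x/8,x/4]$ and $\ell^*\in[m,2m)$ be powers of two. For $\ell_0\le\ell<\ell^*$ put

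$$y_\ell=c_1x\big[(x/\ell)^{1/8}+(\ell/m)^{1/8}\big],$$

with the absolute constant $c_1\le1$ so small that $\sum y_\ell\le x/4$. Call an $\ell$-cell *heavy* if its count exceeds $y_\ell$.

We claim that if $N([1,m])>x$, then for some $\ell$ there are two heavy $\ell$-cells whose indices differ by 2 or 3. Suppose there are none. A union of two adjacent $2\ell$-cells consists of four $\ell$-cells, and its heavy cells lie within two adjacent ones. Keeping those two loses at most $2y_\ell$ points. Descending from $\ell^*$ to $\ell_0$ gives $N([1,m])\le2\ell_0+2\sum y_\ell\le x$, which proves the claim.

At level $\ell$ there are $\lesssim m/\ell$ such pairs of nonempty cells, and each is an $\ell$-pair. Let $U,W$ be the two counts, $y=y_\ell$, $\hat U=(U-y/2)_+$ and $\hat W=(W-y/2)_+$. With $C_0=4/c_1$ we have $y\ge4\ell p$, so

$$E\hat U\le E(U-EU-y/4)_+\le\ell v/y,$$

and likewise for $\hat W$. By (3.1) and (3.5),

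$$Cov(\hat U,\hat W)\le\iint H^+=Cov(U,W)+\iint H^-\le16D(n).$$

Hence $P(U>y,W>y)\le4y^{-2}E\hat U\hat W\lesssim\Delta y^{-2}+(\ell v)^2y^{-4}$. Multiply by $m/\ell$ and sum over $\ell$. Use $y_\ell\ge c_1x(x/\ell)^{1/8}$ in the first term and $y_\ell\ge c_1x(\ell/m)^{1/8}$ in the second. The two geometric sums give the stated bound. □

**Lemma 3.4.** *If $1<\nu<2$, then $-\chi(n)\lesssim v\psi$, where*

$$\psi=\psi(n)=\min(n,L_1)^{1-\nu/2}+p^{1/2}n^{2-\nu}.$$

**Proof of Lemma 3.4.** We may assume $\chi(n)\le0$. Write $\Delta=v\psi\tau$. By (3.2) it suffices to show $\tau\lesssim1$, so assume $\tau\ge1$. For $\ell\le n$ we use (3.4) with $\lambda=2C_0\ell p$. By Chebyshev's inequality and Lemma 3.3,

$$F_i(x)\lesssim\min\Big\{\frac{\ell v}{x^2},\ \frac{\ell\Delta}{x^3}+\frac{(\ell v)^2}{x^4}\Big\},\qquad x\ge\lambda. \tag{3.6}$$

The first two terms of (3.4) are therefore bounded by a constant times

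$$a(\ell p)^2+\ell p\big[a^{2/3}(\ell\Delta)^{1/3}+a^{3/4}(\ell v)^{1/2}\big]\lesssim vp^{1/2}\ell^{2-\nu}+\big(vp^{1/2}\ell^{2-\nu}\big)^{2/3}\Delta^{1/3}.$$

Their sum over $\ell\le n$ is $\lesssim v\psi\tau^{1/3}$.

Let $Q_\ell$ be the supremum over $\ell$-pairs of the last term of (3.4). As before, $Q_\ell\lesssim A_2:=v\ell^{1-\nu/2}$. So the terms with $\ell\le\min(n,L_1)$ sum to $\lesssim v\psi$.

Now let $L_1<\ell\le n$. Put

$$T=\ell\Delta+(\ell v)^{3/2},\qquad z_2=(\ell v/\sqrt a)^{1/2},\qquad z_3=(T/\sqrt a)^{1/3}.$$

By (3.6), $F_i\lesssim\sqrt a\,f$ on $[\lambda,\infty)$, where $f(x)=\min\{(z_2/x)^2,(z_3/x)^3\}$. The region $x,y\ge z_3$ contributes $\lesssim az_3^2$ to $Q_\ell$. For any fixed $0<\eta\le1/3$, the remaining region contributes at most a constant times

$$a\int_0^{z_3}\!\!\int\min\{1,(z_3/x)^3f(y)\}\,dx\,dy\lesssim az_3\int_0^{z_3}f(y)^{1/3}dy\lesssim az_3^2(z_2/z_3)^{2\eta},$$

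because $f(y)^{1/3}\le(z_2/y)^{2\eta}(z_3/y)^{1-3\eta}$. Here $az_2^2\asymp A_2$ and

$$az_3^2\asymp A_3+A_4,\qquad A_3=\ell^{2(1-\nu)/3}\Delta^{2/3},\qquad A_4=v\ell^{1-2\nu/3}.$$

Use these estimates when $z_3\le z_2$, and use $Q_\ell\lesssim A_2$ otherwise. In both cases

$$Q_\ell\lesssim A_2^\eta A_3^{1-\eta}+A_2^\eta A_4^{1-\eta}. \tag{3.7}$$

Let $t=\ell/L_1$. Since $\psi\ge L_1^{1-\nu/2}$ and $L_1^{2-2\nu}=pL_1^{1-\nu/2}\le2v\psi$,

$$A_2\le v\psi\,t^{1-\nu/2},\qquad A_3\lesssim v\psi\,\tau^{2/3}t^{-2(\nu-1)/3}.$$

For small $\eta=\eta(\nu)$, the first terms of (3.7) thus sum to $\lesssim v\psi\tau^{2/3}$.

The second term of (3.7) equals $v\ell^{1-2\nu/3+\eta\nu/6}$. With $\kappa=2(2-\nu)/(2+\nu)\in(0,1)$,

$$\psi\ge\big(L_1^{1-\nu/2}\big)^{1-\kappa}\big(p^{1/2}n^{2-\nu}\big)^\kappa=n^{\kappa(2-\nu)}.$$

The inequality $\kappa(2-\nu)>1-2\nu/3$ is equivalent to $8\nu^2-23\nu+18>0$, which always holds. So for small $\eta$ the second terms sum to $\lesssim v\psi$.

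Collecting the sums and using $\psi\ge1$, we get $v\psi\tau=D(n)+v\lesssim v\psi\tau^{2/3}$. Hence $\tau\lesssim1$. □

The examples use a discrete form of the hard-core thinning of Matérn (1960). In them, $\ell$ is any positive integer.

**Lemma 3.5.** *There is $c_0=c_0(\nu,K)>0$ with the following property. Let $1\le r\le\ell$ be integers, $\theta>0$, $h:\{0,\dots,r-1\}\to[-p/2,1/2]$ and $S=\sum_ih(i)$. Suppose that*

$$\theta^2\ell^{2+\nu}\le c_0,\qquad\theta r^{1+\nu}\le c_0,\qquad\theta|S|\le p/2. \tag{3.8}$$

*Then there are a sequence in $\mathcal M$ and a number $\pi\in[\theta/2,\theta]$ such that, for all $b$,*

$$\sigma^2\le p+\theta S^2,\qquad\sigma_b^2\le p+b\theta r,$$

$$b(\sigma_b^2-\sigma^2)=\sum_{i,j}h(i)h(j)\big[\pi^2w_{i-j}-\pi\min(|i-j|,b)\big], \tag{3.9}$$

*where $\tfrac12\ell\min(\ell,b)\le w_m\le3\ell b$ for all $m$.*

**Proof of Lemma 3.5.** Let $\omega_i$ be i.i.d. Bernoulli($\theta$) and $\zeta_i=\omega_i\prod_{j=1}^\ell(1-\omega_{i-j})$. If $c_0\le1/4$, then $\pi=E\zeta_0\in[\theta/2,\theta]$. The ones of $\zeta$ are more than $\ell$ apart, and

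$$Cov(\zeta_0,\zeta_k)=\pi1\{k=0\}-\pi^21\{|k|\le\ell\}.$$

Therefore $\Lambda_i=p-\pi S+\sum_jh(j)\zeta_{i-j}$ lies in $[0,1]$ and has mean $p$. Using i.i.d. auxiliary variables, draw $X_i$ uniformly from $B$ with probability $\Lambda_i$, and uniformly from its complement otherwise. The sequence is stationary with uniform marginal.

Replace $\omega_j$ by $0$ for $j\le0$. The resulting version of $(X_i)_{i\ge k}$ is independent of $(X_i)_{i\le0}$. It can differ from the original only in two cases:

- $k<2\ell$ and $\omega$ has ones in both $(-\ell,0]$ and $(0,\ell]$;
- $k<r$ and $\omega$ has a one in $(-r,0]$.

Hence $\alpha_k\le2(\theta\ell)^21\{k<2\ell\}+2\theta r1\{k<r\}\le Kk^{-\nu}$ for small $c_0$.

The autocovariances $\gamma_k$ of $1_B(X_i)$ equal those of $\Lambda_i$, except for an extra $E\Lambda_0(1-\Lambda_0)\le p$ at $k=0$. The limiting variance of $\Lambda$ is at most $\pi S^2$, and $Var\,\Lambda_0\le\theta r$. This gives the two variance bounds. Finally, $b(\sigma_b^2-\sigma^2)=-\sum_k\min(|k|,b)\gamma_k$, which is (3.9) with $w_m=\sum_{|k-m|\le\ell}\min(|k|,b)$. At least $\ell$ of these $2\ell+1$ values of $k$ have $|k|\ge\ell/2$, and the bounds on $w_m$ follow. □

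Below, $\delta=\delta(\nu,K)$ is a sufficiently small positive constant.

**Proof of Theorem 2.1.** Let $m\le n$. Cut $[1,n]$ into intervals of length $m$, the last possibly shorter, and merge neighbours in pairs repeatedly. At stage $j\ge0$, where $2^jm<n$, there are at most $n/(2^jm)$ mergers. By (3.2), each adds at least $-6D(2^jm)$ to the sum of the variances. Since $\sum_jD(2^jm)/(2^jm)\le2\sum_\ell d(\ell)/\ell$, (3.3) gives

$$\sigma_n^2\ge\frac{m\lfloor n/m\rfloor}{n}\sigma_m^2-C\varepsilon v .$$

Choosing $m$ with $\sigma_m^2=v$ gives $\sigma_n^2\ge(1/2-C\varepsilon)v\ge v/3$. Choosing $m=1$ then gives $(1+3C\varepsilon)\sigma_n^2\ge p(1-p)$. This proves (2.1), and we may let $n\to\infty$.

For the converse, apply Lemma 3.5 with $\ell=\lceil L\rceil$, $r=1$, $h(0)=1/2$ and $\theta=\delta\ell^{-1-\nu/2}\asymp p$. Then $\sigma^2\le2p$ and, for every $b$,

$$\sigma_b^2-\sigma^2\gtrsim p\,\varepsilon\min(1,L/b). \tag{3.10}$$

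Take $b=1$ and note that $\sigma_1^2\le p$. □

**Proof of Theorem 2.2.** *Upper bound in (2.2).* Since $\sigma_{2n}^2=\sigma_n^2+\chi(n)/n$,

$$\sigma_b^2-\sigma^2=-\sum_{n=b,2b,4b,\dots}\chi(n)/n. \tag{3.11}$$

By Theorem 2.1, $v\le3\sigma^2$ for every $n$, and $p\le2\sigma^2$. Terms with $n\le L$ occur only if $b\le L$. As $-\chi(n)\le n^2p^2$, they contribute $\lesssim\sigma^2\varepsilon$.

The function $\psi(n)/n$ decreases geometrically under doubling. By Lemma 3.4, the other terms therefore contribute $\lesssim\sigma^2\psi(b')/b'$, where $b'=\max(b,L)$. Since $L\le L_1$ and $L_1^{1-\nu/2}=p^{-(2-\nu)/(3\nu-2)}$, this is the required bound.

*Lower bound in (2.2).* If $b\le L$, the right side is $\asymp\varepsilon$, because $p^{1/2}\le\varepsilon$, and (3.10) applies. For $b>L$ we give one example for each of the two summands.

In the first, short clusters repel one another. Let $\ell=\min(b,\lfloor L_1\rfloor)$, which lies in $[L,L_1]$ for small $p$. Then $y=(p\ell^{1+\nu/2})^{1/2}$ lies in $[1,\ell^{1-\nu/2}]$. Take

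$$\theta=\delta\ell^{-1-\nu/2},\qquad r=\lceil\delta^2y\rceil,\qquad h\equiv1/2 .$$

We have $\delta^5p\le\theta r^2\le4\delta p$ and $\theta r^{1+\nu}\le8\delta\ell^{-\nu^2/2}$. So (3.8) holds and $\sigma^2\le2p$. Also $r-1\le\delta^2\ell^{1-\nu/2}\le\pi\ell^2/4$, so each bracket in (3.9) is at least $\pi^2\ell^2/4$. Hence

$$\sigma_b^2-\sigma^2\gtrsim\theta^2r^2\ell^2/b\gtrsim p\,\ell^{1-\nu/2}/b,$$

which gives the first summand.

In the second, a cluster is followed by a long stretch with fewer visits to $B$. For small $p$ we have $b\sqrt p\ge L\sqrt p\ge4$. Take $\ell=r=b$, $\theta=\delta b^{-1-\nu}$ and $x=\lfloor b\sqrt p/2\rfloor\ge b\sqrt p/4$. Put $h(i)=1/2$ for $i<x$ and $h(i)=-p/2$ for $x\le i<b$. Then $\sum|h(i)|\le b\sqrt p$ and $\theta b\le\delta\sqrt p$. So (3.8) holds and $\sigma^2\le2p$. For small $p$,

$$-\sum_{i,j}h(i)h(j)|i-j|\ge\frac{pxb^2}{16}-\frac{x^3}{12}-\frac{p^2b^3}{12}\ge\frac{p^{3/2}b^3}{200}.$$

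The terms of (3.9) containing $w$ total at most $3\pi^2pb^4\le3\delta\pi p^{3/2}b^3$ in absolute value. Thus $\sigma_b^2-\sigma^2\gtrsim p^{3/2}b^{1-\nu}$, which gives the second summand.

*The case $\nu>2$.* The counts of an $\ell$-pair are at most $2\ell$. So with $\lambda=2\ell p$ the first two terms of (3.4) are $\lesssim p\ell^{2-\nu}$. Hence $d(\ell)\lesssim v\min(\ell^2p,\ell^{1-\nu/2})$ and

$$-\chi(n)\le3D(n)\lesssim\sigma^2\min(n^2p,L\varepsilon).$$

Now (3.11) gives $\sigma_b^2/\sigma^2-1\lesssim\varepsilon\min(1,L/b)$, and (3.10) gives the reverse inequality.

*Relation (2.3).* From $|\gamma_k|\le\alpha_k$ we get $\sigma^2-\sigma_m^2\lesssim m^{1-\nu}$. Together with $\sigma_b^2\ge p/2$, this gives the upper bound for $u\le1$. For $u>1$ let $k=\lceil u^{1/\nu}\rceil$. Minkowski's inequality gives $\sigma_{kb}^2\le k\sigma_b^2$, so

$$\sigma^2\le k\sigma_b^2+Cpuk^{1-\nu}\lesssim u^{1/\nu}\sigma_b^2 .$$

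For the lower bound we use long runs, as in the examples of Doukhan, Massart and Rio (1994). Take $\ell=r=\lceil2b\max(1,u^{1/\nu})\rceil$, $\theta=\delta r^{-1-\nu}$ and $h\equiv1/2$. Then $b\theta r\le\delta p$, so (3.8) holds and $\sigma_b^2\le2p$. At least $r^2/4$ pairs $(i,j)$ have $|i-j|\ge b$, so (3.9) gives

$$\sigma^2-\sigma_b^2\ge\tfrac14\pi r^2\big(\tfrac14-3\delta\big)\gtrsim r^{1-\nu}\gtrsim p\min(u,u^{1/\nu}).\qquad\square$$

**Proof of Theorem 2.3.** Put $L'=p^{-1/(\nu+1)}$ and $\varepsilon'=pL'=L'^{-\nu}$. Let

$$\Sigma_m=\sum_i\sigma_m^2(B_i),\qquad\Sigma=\lim_m\Sigma_m,\qquad\bar v=\sup_m\Sigma_m,\qquad z=(\bar v-1)_+ .$$

Since $\Sigma_1=1-p$, we have $\bar v\ge1-p+z$.

For dyadic $\ell$ and an $\ell$-pair (with $n\ge2\ell$), let $U,W\in\mathbb R^M$ be the vectors of cell counts. Let $\bar d(\ell)$ be the supremum of $(\sum_iCov(U_i,W_i))^-$. The arguments for (3.2) and (3.11) give

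$$\Sigma\ge\bar v-6\sum_\ell\bar d(\ell)/\ell .$$

For $\ell\le L'$ we use $\bar d(\ell)\le4\ell^2p$. For $\ell>1/p$, summing (3.3) over the cells and using (2.1) gives $\bar d(\ell)/\ell\lesssim(1+z)p^{1/2}\ell^{(1-\nu)/2}$.

For $L'<\ell\le1/p$, write $U=U'+U''$ with $U_i'=\min(U_i,1)$, and likewise for $W$. In the Euclidean norm, $|U'|^2\le2\ell$ and

$$E|U''|^2\le E\sum_iU_i(U_i-1)\le2\ell(z+2\ell p).$$

Apply Lemma 3.1 to each pair $(U_i'',W_i'')$. To the other three terms apply the inequality of Dehling and Philipp (1982): Hilbert space valued $Y,Y'$ with mixing coefficient at most $a$ satisfy

$$|E\langle Y,Y'\rangle-\langle EY,EY'\rangle|\le15\,a^{1-1/s-1/t}\|Y\|_s\|Y'\|_t,\qquad 1/s+1/t<1 .$$

We need only $s=\infty$ and $t\in\{2,\infty\}$. With $a=K\ell^{-\nu}$ this yields

$$\bar d(\ell)/\ell\lesssim a+\sqrt a\,(\sqrt z+z)+\sqrt{a\ell p}.$$

Summing over the three ranges, we obtain for small $p$

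$$\Sigma\ge1-p+z-C\big(\varepsilon'+\sqrt{\varepsilon'z}+\sqrt{\varepsilon'}\,z\big)\ge1-C'\varepsilon' .$$

For the converse let $\ell=\lceil\delta L'\rceil$ and $q=1-1/\ell$. Cut $\mathbb Z$ between neighbouring integers independently with probability $1/\ell$. Within each resulting run, visit the cells cyclically in the order of a fresh uniform random permutation, and draw $X_i$ uniformly from its cell. The sequence is stationary with uniform marginal, and for small $p$,

$$\Sigma=1-p+2\sum_{k\ge1}q^k\big(1\{M\mid k\}-p\big)=1-(2\ell-1)p+\frac{2q^M}{1-q^M}\le1-\ell p .$$

It remains to bound $\alpha_k$. Given the cuts, the law of $(X_i)_{i\le0}$ depends only on the cuts left of $0$, and the law of $(X_i)_{i\ge k}$ only on those right of $k$. So $\alpha_k$ is at most the expected conditional mixing coefficient. That coefficient vanishes unless $0$ and $k$ share a run, which has probability $q^k$.

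In that case let the run have $s$ indices in $(-\infty,0]$ and $t$ in $[k,\infty)$. Both have conditional mean $\ell$. If $s+t+k\le M/4$, the two groups of cells are disjoint samples without replacement. Two disjoint uniformly random $j$-subsets of an $M$-set have maximal correlation $j/(M-j)$, because the Kneser graph has eigenvalues $(-1)^i\binom{M-j-i}{j-i}$, $0\le i\le j$ (Lovász, 1979). Taking $j=\max(s,t)$ shows that the conditional coefficient is at most $4(s+t+k)p$. This bound is trivial when $s+t+k>M/4$. Thus

$$\alpha_k\le4q^k(2\ell+k)p\lesssim p\,\ell^{1+\nu}k^{-\nu},$$

which is at most $Kk^{-\nu}$ for small $\delta$ and $p$. □
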